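# TWO OPTIMAL ORACLE BUDGETS FOR HIGH-DIMENSIONAL PROJECTION-FREE NON-SMOOTH CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing a convex or strongly convex non-smooth function over a set that is accessed through linear optimization. The set oracle is either the ordinary one or a local one with expansion factor $\rho$. Sub-gradients can be requested anywhere. Their norm is at most $G$ on the set, but may be as large as $H\ge G$ on an enclosing ball. For a small enough target error, we determine up to absolute constants which pairs (number of sub-gradients, number of linear optimizations) suffice in every dimension. There are at most two minimal pairs, with no trade-off between them. The lower bounds cover randomized algorithms for the ordinary oracle and deterministic algorithms for the local oracle. For convex objectives on a set of radius $R$, the best error with $T$ sub-gradients and $T$ ordinary linear optimizations is of order $R\min\{HT^{-1/2},GT^{-1/4}\}$. The global Lipschitz constant in the guarantee of Asgari and Neely therefore cannot be replaced by the constant on the set.

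**Key words.** Projection-free optimization, Oracle lower bounds, Local linear optimization, Strong convexity

**MSC codes.** 90C25, 90C60

## 1. Introduction

The standard black-box method for minimizing a non-smooth convex function $f$ over a compact convex set $\mathcal X\subset\mathbb R^n$ is Projected sub-Gradient Descent (PGD):

$$x_{t+1}=\pi_{\mathcal X}(x_t-\beta_tg_t),\qquad g_t\in\partial f(x_t),$$

where $\pi_{\mathcal X}$ is the Euclidean projection. Suppose $\mathcal X$ has radius $R$ and the sub-gradients at points of $\mathcal X$ have norm at most $G$. Then $T$ steps give error $O(GR/\sqrt T)$, which improves to $O(G^2/(\mu T))$ if $f$ is $\mu$-strongly convex. The behavior of $f$ outside $\mathcal X$ plays no role.

Asgari and Neely [3] replace each projection by one linear optimization

$$\min_{x\in\mathcal X}\langle c,x\rangle. \tag{1.1}$$

They keep the $1/\sqrt T$ rate, but two differences from PGD remain.

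First, their algorithm requests sub-gradients outside $\mathcal X$, so its bound involves the Lipschitz constant on the whole space. They suggest passing to the McShane–Whitney extension $\tilde f(w)=\inf_{x\in\mathcal X}\{f(x)+G\|x-w\|\}$, which is $G$-Lipschitz everywhere. However, an oracle for $f$ does not supply sub-gradients of $\tilde f$.

Second, they leave open whether the $1/T$ rate survives for strongly convex objectives. A later revision [4] obtains error $32\rho^2G^2/(\mu(T+1))$ with a stronger, local version of (1.1) that has an expansion factor $\rho$.

This paper determines how far both results can be improved.

### 1.1. Main Result

Let $H\ge G$ bound the sub-gradients on the ball of radius $R$ that encloses $\mathcal X$. The ordinary oracle (1.1) corresponds to $\rho=\infty$. For a target error $\epsilon$, put

$$K=\frac{G^2R^2}{\epsilon^2},\qquad m=\min\Big\{K,\frac{G^2}{\mu\epsilon}\Big\},$$

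with $m=K$ when $\mu=0$. Thus $m$ is the order of the number of PGD steps. A *budget* $(N,M)$ allows $N$ sub-gradient calls and $M$ linear optimization calls. Define

$$(N_{\rm in},M_{\rm in})=\big(m,\ m\min\{\rho^2,K\}\big),\qquad (N_{\rm out},M_{\rm out})=\Big(\frac{H^2}{G^2}\,m,\ \min\{\rho^2\sqrt m,K\}\Big).$$

**Theorem 1.1** (Two budgets). *Assume $\mu R\le G/2$ and $0<\epsilon\le10^{-6}GR$. There are absolute constants $c,C>0$ such that:*

- *Each of the budgets $C(N_{\rm in},M_{\rm in})$ and $C(N_{\rm out},M_{\rm out})$ suffices for a deterministic algorithm in every dimension.*
- *A budget that suffices in every dimension is componentwise at least $c(N_{\rm in},M_{\rm in})$, or componentwise at least $c(N_{\rm out},M_{\rm out})$. This holds for randomized algorithms if $\rho=\infty$, and for deterministic algorithms if $\rho<\infty$.*

The first budget is attained with all queries inside $\mathcal X$, and the second with queries outside it. With $G=R=1$ and $\epsilon\to0$, the orders are as follows.

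| Objective, oracle | Inside budget | Outside budget |
|---|---|---|
| convex, ordinary | $(\epsilon^{-2},\ \epsilon^{-4})$ | $(H^2\epsilon^{-2},\ \epsilon^{-2})$ |
| convex, local | $(\epsilon^{-2},\ \rho^2\epsilon^{-2})$ | $(H^2\epsilon^{-2},\ \rho^2\epsilon^{-1})$ |
| strongly convex, ordinary | $(1/(\mu\epsilon),\ 1/(\mu\epsilon^3))$ | $(H^2/(\mu\epsilon),\ \epsilon^{-2})$ |
| strongly convex, local | $(1/(\mu\epsilon),\ \rho^2/(\mu\epsilon))$ | $(H^2/(\mu\epsilon),\ \rho^2/\sqrt{\mu\epsilon})$ |

Extra sub-gradients save at most a constant factor in linear optimizations until their number reaches the order of $N_{\rm out}$. At that order the whole saving becomes available.

### 1.2. History and Related Work

The lower bound of order $m$ on sub-gradient calls is classical [12]. Lan [8] showed that order $K$ ordinary linear optimizations are needed. For $\mu=0$ and $H=G$, both bounds were attained together by Thekumparampil, Jain, Netrapalli and Oh [15], and then by the single-loop method of [3]. The paper [15] also records the inside budget in the first row of the table, and gives a method with $O(1/\epsilon)$ exact projections. The local oracle is due to Garber and Hazan [6].

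Recent work proves $T^{3/4}$ regret lower bounds and oracle–regret trade-offs for projection-free online learning [1, 14, 16]. There the losses change and every play must be feasible. Here the objective is fixed and may be queried anywhere. Garber [5] proves lower bounds for weak proximal oracles, a different relaxation of projection. Lowy [11] shows that finitely many non-adaptive queries do not determine the Lipschitz extension. Our lower bounds need the dimension to grow with the budget, so they do not conflict with dimension-dependent algorithms such as [18].

To our knowledge, the dependence of the lower bounds on $H$ and $\rho$ is new, as is the upper bound $\rho^2\sqrt m$.

Several tools are borrowed. The lower bounds use maxima of affine functions with small offsets, hidden by a resisting or random rotation [12, 17]. One of our objectives splits a chain between the two oracles, as Arjevani and Shamir [2] split one between machines. The algorithms combine dual averaging [13], Frank–Wolfe inner loops [7, 10], primal–dual sliding [9], and the splitting and optimistic multiplier of [3, 4].

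## 2. Preliminaries

All norms are Euclidean, and $\mathcal B(o,r)$ is the closed ball with center $o$ and radius $r$. A function $f$ is $\mu$-strongly convex if $f-\frac\mu2\|\cdot\|^2$ is convex, where $\mu=0$ is allowed. If $u$ minimizes such a function over a convex set, then every $x$ in that set satisfies

$$f(x)\ge f(u)+\tfrac\mu2\|x-u\|^2. \tag{2.1}$$

### 2.1. Local Linear Optimization

Fix $\rho\in[1,\infty)$. Given a center $o\in\mathcal X$, a radius $r>0$ and a vector $c$, a *local oracle* returns a point $p=\mathrm{LO}(o,r,c)$ such that

$$p\in\mathcal X,\qquad\|p-o\|\le\rho r,\qquad\langle c,p\rangle\le\langle c,u\rangle\quad\forall u\in\mathcal X\cap\mathcal B(o,r). \tag{2.2}$$

For $\rho=\infty$, the oracle ignores $o$ and $r$ and returns a solution of (1.1). This also satisfies (2.2).

### 2.2. Problem setup

The parameters $R>0$, $H\ge G>0$, $\mu\ge0$ and $\rho$ are known. An instance consists of a compact convex set $\mathcal X$ with $0\in\mathcal X\subseteq\mathcal B:=\mathcal B(0,R)$, and a $\mu$-strongly convex function $f:\mathbb R^n\to\mathbb R$. Every sub-gradient of $f$ has norm at most $G$ at points of $\mathcal X$, and at most $H$ at points of $\mathcal B$. Let $x^*$ minimize $f$ over $\mathcal X$.

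We assume $\mu R\le G/2$ throughout. Some condition of this kind is natural, because $\mu\operatorname{diam}(\mathcal X)\le2G$ holds for every instance.

A sub-gradient call at any $x\in\mathbb R^n$ returns $f(x)$ and some $g(x)\in\partial f(x)$. An algorithm learns about the instance only through the two oracles, and its computation is unrestricted.

A budget $(N,M)$ is *sufficient* if, for every $n$, some algorithm respects the budget and returns $\bar x\in\mathcal X$ with $f(\bar x)-f(x^*)\le\epsilon$. It must do so for every instance and every valid pair of oracles. If $\rho=\infty$, the algorithm may be randomized and need only succeed with probability $1/2$. If $\rho<\infty$, it must be deterministic.

## 3. Lower Bounds for Projection-free Optimization

**Theorem 3.1** (Lower bounds). *There is an absolute constant $c>0$ such that, for $0<\epsilon\le10^{-6}GR$, every sufficient budget satisfies*

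(i) $\dfrac N{N_{\rm out}}+\dfrac M{M_{\rm in}}\ge c$,

(ii) $M\ge cM_{\rm out}$,

(iii) $N\ge cN_{\rm in}$.

*When $\mu=0$, the hard objectives are $H$-Lipschitz on all of $\mathbb R^n$.*

*Proof.* See Appendix A. ∎

By (i), either $M\ge cM_{\rm in}/2$ or $N\ge cN_{\rm out}/2$. Combining the first case with (iii) and the second with (ii) gives the lower bound of Theorem 1.1.

The instance for (i) has about $m$ phases, and there are two ways to finish each one. One is to collect about $\min\{\rho^2,K\}$ vertices of $\mathcal X$. The other is to exhaust about $H^2/G^2$ steep affine pieces of $f$. The steep pieces are inactive on $\mathcal X$, so PGD never meets them. Outside $\mathcal X$, they cover the pieces that belong to later phases.

## 4. Projection-free Algorithms that Match the Bounds

Both algorithms use the following subroutine.

**Lemma 4.1** (Approximate projection). *Let $w\in\mathbb R^n$, $o\in\mathcal X$, $0<s\le2R$ and $u=\pi_{\mathcal X}(w)$. A point $x=\mathrm{Proj}(w,o,s)\in\mathcal X$ with*

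$$\|x-w\|^2\le\|u-w\|^2+s^2,\qquad\text{and hence}\qquad\|x-u\|\le s,$$

*can be computed with $O(R^2/s^2)$ linear optimization calls. If $\rho<\infty$, it can also be computed with $O\big(\rho^2\log(2+\|o-u\|/s)\big)$ calls, without knowing $\|o-u\|$.*

*Proof.* See Appendix B. ∎

Each algorithm receives an integer $T\ge1$, a point $x_0\in\mathcal X$, and a number $D\in(0,2R]$ with $\|x_0-x^*\|\le D$.

**Algorithm 4.1** Queries inside the set

1. Set $\beta=D/(G\sqrt T)$, $s=D/\sqrt T$ and $w_0=x_0$.
2. **For** $t=0,\dots,T-1$:
   - $w_{t+1}=w_t-\beta g(x_t)$.
   - $x_{t+1}=\mathrm{Proj}(w_{t+1},x_t,s)$.
3. **Return** $\bar x=\frac1T\sum_{t=0}^{T-1}x_t$.

**Algorithm 4.2** Queries outside the set

1. Set $J=\lceil TH^2/G^2\rceil$, $\eta=2G/D$, $\alpha=2H\sqrt{JT}/D$ and $s=D/\sqrt T$.
2. Set $y_0=w_0=z=x_0$ and $Q_0=0$.
3. **For** $t=1,\dots,T$:
   - $\lambda_t=\frac\eta8(Q_{t-1}+x_{t-1}-y_{t-1})$.
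   - $w_t=w_{t-1}-\lambda_t/\eta$ and $x_t=\mathrm{Proj}(w_t,x_{t-1},s)$.
   - Repeat $J$ times: $z\leftarrow\pi_{\mathcal B}\Big(\dfrac{\alpha z+\eta y_{t-1}+\lambda_t-g(z)}{\alpha+\eta}\Big)$.
   - Let $y_t$ be the average of these $J$ new values of $z$.
   - $Q_t=Q_{t-1}+x_t-y_t$.
4. **Return** $\bar x=\frac1T\sum_{t=1}^Tx_t$.

The map $\pi_{\mathcal B}$ is a rescaling and needs no oracle.

**Theorem 4.2** (Convergence of Algorithms 4.1 and 4.2).

(i) *Algorithm 4.1 has error at most $2GD/\sqrt T$. It makes $T$ sub-gradient calls and $O(T\min\{\rho^2,TR^2/D^2\})$ linear optimization calls.*

(ii) *Algorithm 4.2 has error at most $8GD/T$. It makes at most $2T^2H^2/G^2$ sub-gradient calls and $O(T\min\{\rho^2,TR^2/D^2\})$ linear optimization calls.*

(iii) *Let $0<\epsilon\le GR$. With restarts, Algorithm 4.1 reaches error $\epsilon$ within a constant multiple of $(N_{\rm in},M_{\rm in})$. Algorithm 4.2 does so within a constant multiple of $(N_{\rm out},M_{\rm out})$.*

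*Proof.* See Appendix C. ∎

Part (iii) is the upper bound of Theorem 1.1.

## 5. Special cases

The assumptions of Theorem 1.1 remain in force.

### 5.1. Convex objective with the ordinary oracle

Take $N=M=T$. The inside budget fits when $T\gtrsim(GR/\epsilon)^4$, and the outside budget fits when $T\gtrsim(HR/\epsilon)^2$. The best dimension-free error is therefore of order

$$R\min\Big\{\frac H{\sqrt T},\ \frac G{T^{1/4}}\Big\}.$$

For globally $H$-Lipschitz objectives, the algorithm of [3] has error at most $3HR/\sqrt T$. This is optimal up to a constant whenever $H/G\le T^{1/4}$, although PGD has error $GR/\sqrt T$ on the same instances. The extension theorem used in [3] is correct, but no implementation of it from these oracles can recover the PGD guarantee.

### 5.2. Strongly convex objective with the ordinary oracle

Both budgets have $M\ge K$. As Lan's example [8] suggests, the $1/T$ rate asked about in [3] is impossible in high dimension with one ordinary linear optimization per step, even if $H=G$. It is attainable for the sub-gradient count: restarted Algorithm 4.2 uses $O(H^2/(\mu\epsilon))$ sub-gradients and the optimal $O(K)$ linear optimizations.

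### 5.3. Strongly convex objective with a local oracle

Suppose $\epsilon\le\mu R^2$ and $\rho\le GR/\epsilon$, so that $M_{\rm in}=\rho^2G^2/(\mu\epsilon)$.

A deterministic method whose guarantee assumes no bound on sub-gradients outside $\mathcal X$ has a budget that is sufficient for every $H$. Letting $H\to\infty$ in Theorem 3.1(i) gives $M\ge cM_{\rm in}$. So the number of local oracle calls in [4, Theorem 2] is optimal under its assumptions, including the factor $\rho^2$.

When $H$ is known, restarted Algorithm 4.2 needs only $O(\rho^2G/\sqrt{\mu\epsilon})$ local calls. In particular, $T\ge\rho^4$ calls to each oracle give error $O(H^2/(\mu T))$, with no dependence on $\rho$.

## 6. Conclusions and Open Problems

In high dimension, a projection-free method has two efficient options. It can stay feasible and pay for an approximate projection at each PGD step. It can instead leave the set and pay for the full steepness of the objective there. No mixture improves on both by more than a constant factor.

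Our lower bounds for $\rho<\infty$ are proved only for deterministic algorithms, and the randomized case is left open. The hard sets in Theorem 3.1(i) and (ii) are very thin. It would be useful to know the optimal budgets when $\mathcal X$ contains a ball of given radius, and when the sub-gradients are stochastic.

## Appendix A. Proof of Theorem 3.1

### A.1. The polytope and the objectives

Fix positive integers $L,k,h$ and let $d=(L+1)(1+k+h)$. Name the coordinates of $\mathbb R^d$

$$x_t,\qquad z_{t,1},\dots,z_{t,k},\qquad y_{t,1},\dots,y_{t,h}\qquad(1\le t\le L+1),$$

with unit vectors $e_t$, $\xi_{t,i}$ and $\zeta_{t,j}$. We call $t$ the *phase*. Let $b_0=0$ and

$$b_t=b_{t-1}+e_t+\frac1{\sqrt k}\sum_{i=1}^k\xi_{t,i}+\frac1{\sqrt h}\sum_{j=1}^h\zeta_{t,j}.$$

The *generators* are the origin and the points

$$v_{t,i,j}=b_{t-1}+e_t+\sqrt k\,\xi_{t,i}+\frac1{\sqrt h}\sum_{l=1}^j\zeta_{t,l}\qquad(1\le t\le L+1,\ 1\le i\le k,\ 0\le j\le h).$$

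They are ordered with the origin first, and then lexicographically in $(t,i,j)$. Let $\mathcal P$ be their convex hull and put $b=b_{L+1}$.

Write $Z_{t,i}=k^{-1/2}\sum_{l\le i}z_{t,l}$ and $q=\lfloor k/2\rfloor$. For $t\le L$, $0\le i\le q$ and $1\le j\le h$, define the linear functions

$$A_{t,i}=Z_{t,i}-x_t,\qquad B_t=Z_{t,k}-x_t-x_{t+1},\qquad C_{t,j}=-\sqrt h\,y_{t,j},$$

$$A'_{t,i}=2Z_{t,i}-x_t,\qquad B'_t=2Z_{t,k}-x_t-x_{t+1}.$$

Put $\delta=1/(4L(k+h+2))$. For a list of functions, let

$$\max{}^{\delta}(\ell_0,\ell_1,\dots)=\max_p\,(\ell_p-p\delta).$$

We call $\ell_p-p\delta$ a *piece*, and refer to it by the name of $\ell_p$. Let $\mathcal L_t$ be the list $(A_{t,0},\dots,A_{t,q},B_t,C_{t,1},\dots,C_{t,h})$. The two objectives are

$$\varphi_1=\max{}^{\delta}(\mathcal L_1,\dots,\mathcal L_L),\qquad \varphi_2=\frac1{\sqrt L}\Big(-x_1+\sum_{t=1}^L\max{}^{\delta}(0,A'_{t,0},\dots,A'_{t,q},B'_t)\Big),$$

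where the lists in $\varphi_1$ are concatenated. Every offset is at most $1/4$ in $\varphi_1$, and at most $1/(4L)$ in $\varphi_2$.

**Lemma A.1.**

(a) *$\mathcal P\subseteq\mathcal B(0,\sqrt{6L+k})$, $b\in\mathcal P$ and $\|b\|^2\le6L$.*

(b) *Both objectives vanish at $0$. Every piece and $\varphi_1$ are $3\sqrt h$-Lipschitz. The pieces other than the $C_{t,j}$, and $\varphi_2$, are $3$-Lipschitz.*

(c) *On $\mathcal P$, every piece $C_{t,j}$ lies at least $\delta$ below the piece $B_t$.*

(d) *$\varphi_1(b)\le-\frac12$, and $\varphi_1\ge-\sqrt h\,y_{L,h}-\frac14$ everywhere.*

(e) *$\sqrt L\varphi_2(b)=-1$, and $\sqrt L\varphi_2\ge-x_{L+1}-\frac14$ on $\mathcal P$.*

*Proof.* (a) We have $\|b_t\|^2=3t$ and $\|v_{t,i,j}\|^2\le3L+2+k$. Also $b=\frac1k\sum_iv_{L+1,i,h}$.

(b) Only the bound for $\varphi_2$ needs comment. Any choice of pieces gives $\sqrt L\varphi_2$ a gradient of norm at most $2$ on each of the first $L$ blocks $z_{t,\cdot}$. Its entries have size at most $2$ at $x_1,\dots,x_L$, and at most $1$ at $x_{L+1}$. Its squared norm is thus at most $8L+1\le9L$.

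(c) Every generator satisfies

$$Z_{t,k}=x_t,\qquad\sqrt h\,y_{t,j}\ge x_{t+1}, \tag{A.1}$$

so every point of $\mathcal P$ does. Hence $C_{t,j}\le-x_{t+1}=B_t$ on $\mathcal P$, and $B_t$ comes earlier in the list.

(d) At $b$ we have $A_{t,i}=i/k-1\le-\frac12$ and $B_t=C_{t,j}=-1$. The second claim comes from the last piece.

(e) At $b$ we have $A'_{t,i}\le0$ and $B'_t=0$. On $\mathcal P$, (A.1) gives $B'_t=x_t-x_{t+1}$, and the sum telescopes. ∎

### A.2. What one call reveals

A *state* is a triple $(t,i,j)$ with $1\le t\le L$, $0\le i\le q$ and $0\le j<h$. In this state the *known* coordinates are those of the phases before $t$, together with

$$x_t,\qquad z_{t,1},\dots,z_{t,i},\qquad y_{t,1},\dots,y_{t,j}.$$

All other coordinates are *hidden*. In particular, $y_{L,h}$ and $x_{L+1}$ are hidden in every state.

A piece is *allowed* if it involves only known coordinates or is $C_{t,j+1}$. A generator is *allowed* if it is supported on the known coordinates and $z_{t,i+1}$.

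**Lemma A.2.** *At a point whose hidden coordinates vanish, every piece that is not allowed lies at least $\delta$ below an allowed piece of the same maximum.*

*Proof.* It suffices to find an earlier allowed entry of the list with the same value before offsets.

In $\varphi_1$, the entries $A_{t,l}$ with $l>i$ and the entry $B_t$ all equal $A_{t,i}$. The entries after $C_{t,j+1}$ involve only hidden coordinates, so they equal $0=C_{t,j+1}$.

In term $t$ of $\varphi_2$, the entries after $A'_{t,i}$ equal $A'_{t,i}$. In each later term, all entries equal the leading entry $0$.

All remaining pieces of both objectives are allowed. ∎

Let $\Psi$ be the linear map that keeps the known coordinates, replaces $z_{t,i+1}$ by $\sum_{l>i}z_{t,l}$, and sets all other hidden coordinates to zero.

**Lemma A.3.** *The operator norm of $\Psi$ is at most $\sqrt k$, and $\Psi$ fixes the allowed generators. It maps every other generator $v$ to a convex combination of allowed generators that precede $v$. In particular, $\Psi\mathcal P\subseteq\mathcal P$.*

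*Proof.* The norm bound follows from the Cauchy–Schwarz inequality. The origin and the generators of earlier phases are fixed. For the rest,

$$\Psi v_{t,i',j'}=v_{t,\min(i',i+1),\min(j',j)},\qquad \Psi v_{t',i',j'}=\frac1k\sum_{l=1}^kv_{t,\min(l,i+1),j}\quad(t'>t).\qquad∎$$

### A.3. The instances

Put $c_1=10^{-6}$. The three parts of the theorem use the following choices.

| Part | $\varphi$ | $L$ | $k$ | $h$ | $\theta$ |
|---|---|---|---|---|---|
| (i) | $\varphi_1$ | $\lfloor c_1m\rfloor$ | $\lfloor\min\{\rho^2,c_1K\}\rfloor$ | $\lfloor H^2/G^2\rfloor$ | $1$ |
| (ii) | $\varphi_2$ | $\lfloor\sqrt{c_1m}\rfloor$ | $\lfloor\min\{\rho^2,c_1K/L\}\rfloor$ | $1$ | $\sqrt L$ |
| (iii) | $\varphi_1$ | $\lfloor c_1m\rfloor$ | $1$ | $1$ | $1$ |

The assumptions on $\mu$ and $\epsilon$ give $m\ge10^6$, so $L,k,h\ge1$. In each case $\theta^2L\le c_1m\le c_1K$ and $\theta^2k\le c_1K$. Set $a=180\epsilon\theta/G$ and $R'=R/a$. Then

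$$\sqrt{6L+k}+1\le\frac{4\sqrt{c_1K}}\theta\le\frac{\sqrt K}{180\,\theta}=R'. \tag{A.2}$$

Let $U\in\mathbb R^{n\times d}$ have orthonormal columns. By the coordinates of $w\in\mathbb R^n$ we mean those of $U^\top w$. Define

$$F(w)=\max\big\{\varphi(U^\top w),\ 6\sqrt h(\|w\|-2R')\big\},\qquad f(w)=\frac{Ga}{12}F(w/a)+\frac\mu2\|w\|^2.$$

By Lemma A.1(b), the second entry of $F$ is strictly smaller than the first when $\|w\|\le R'$. It is strictly larger when $\|w\|>4R'$.

The feasible set is $\mathcal X=a\mathcal X'$, with $\mathcal X'$ defined as follows.

- In part (iii), $\mathcal X'=\mathcal B(0,R')$. Its oracle is any valid one that does not depend on $U$.
- In parts (i) and (ii) with $\rho<\infty$, $\mathcal X'=U\mathcal P$.
- In parts (i) and (ii) with $\rho=\infty$, $\mathcal X'=\operatorname{conv}\bigcup_v\mathcal B(Uv,r_v)$, where $v$ runs over the generators. The radii lie in $(0,r_0]$ with $r_0=\delta/(12\sqrt h)$. They decrease by a fixed amount $\gamma>0$ from each generator to the next.

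These are valid instances. By (A.2), $0\in\mathcal X\subseteq\mathcal B$. The non-quadratic part of $f$ is $(G\sqrt h/2)$-Lipschitz on $\mathbb R^n$, and $\mu R\le G/2$. This gives the bound $H$ on $\mathcal B$, and on all of $\mathbb R^n$ if $\mu=0$. It also gives the bound $G$ in parts (ii) and (iii), where $h=1$.

In part (i), every point of $\mathcal X'$ is within $r_0$ of $U\mathcal P$, and such a move changes each piece by at most $\delta/4$. By Lemma A.1(c), no piece $C_{t,j}$ is active on $\mathcal X'$. So the sub-gradients of $f$ on $\mathcal X$ have norm at most $G/4+G/2\le G$.

Oracles for $(f,\mathcal X)$ and for $(F,\mathcal X')$ determine each other, so we work with the latter. Suppose the output is $aw$ with $w\in\mathcal X'$ and

$$F(w)-F(Ub)\ge\frac1{5\theta}. \tag{A.3}$$

Then its error is at least

$$\frac{Ga}{60\theta}-\frac\mu2a^2\|b\|^2\ \ge\ 3\epsilon-3\cdot180^2\,\frac{\mu\epsilon^2\theta^2L}{G^2}\ \ge\ 3\epsilon-3\cdot180^2c_1\epsilon\ >\ \epsilon.$$

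It therefore suffices to force (A.3) for every feasible output.

### A.4. Counting calls

Attach a state to the run of an algorithm, starting at $(1,0,0)$ and updated by these rules:

- A linear optimization call increases $i$ by one, except in part (iii), where it changes nothing.
- A sub-gradient call increases $j$ by one, except in part (ii), where it changes nothing.
- When $i$ exceeds $q$ or $j$ reaches $h$, the state becomes $(t+1,0,0)$.

Leaving a phase takes more than $k/2$ linear optimization calls or $h$ sub-gradient calls. Hence the phase never exceeds $L$ if, in the respective parts,

$$\text{(i)}\ \ \frac Nh+\frac{2M}k<L,\qquad\text{(ii)}\ \ \frac{2M}k<L,\qquad\text{(iii)}\ \ N<L. \tag{A.4}$$

We show that no budget satisfying (A.4) is sufficient. The theorem then follows from the table, because $\lfloor x\rfloor\ge x/2$ for $x\ge1$. Throughout, the sub-gradient oracle differentiates the first maximal entry of each maximum.

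**Deterministic algorithms, $\rho<\infty$.** Take $n=d+N+2M+1$. We may assume that the algorithm never repeats a query.

We choose the columns of $U$ during the run. When a call makes a coordinate known, choose its column orthogonal to all earlier columns and to all vectors submitted so far, including those of the current call. At the end, choose the remaining columns in the same way, and also orthogonal to the output. Then every submitted vector vanishes on the coordinates that were hidden when it was submitted, and so does the output.

We check that each call can be answered, validly for the final instance, using only the columns chosen by the end of that call. For a sub-gradient call this is Lemma A.2. In part (iii), the set oracle needs no columns.

Consider a call $\mathrm{LO}(o,r,c)$ in part (i) or (ii). The vectors $U^\top o$ and $U^\top c$ are already determined. So is the membership of $o$ in $\mathcal X'$, and an infeasible center may simply be reported as such.

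For a feasible center, let $u$ minimize $\langle U^\top c,\cdot\rangle$ over $\mathcal P\cap\mathcal B(U^\top o,r)$, and return $p=U\Psi u$. By Lemma A.3, $p\in\mathcal X'$. Since $\Psi$ changes only hidden coordinates, $\langle c,p\rangle=\langle c,Uu\rangle$. Since $\Psi$ fixes $U^\top o$,

$$\|p-o\|=\|\Psi(u-U^\top o)\|\le\sqrt k\,r\le\rho r.$$

Thus (2.2) holds, and $p$ uses only the known columns and that of $z_{t,i+1}$. Queries that are never made can be assigned exact local minimizers.

The output has $y_{L,h}=x_{L+1}=0$. If it is feasible, Lemma A.1(d) or (e) gives (A.3).

**Randomized algorithms, $\rho=\infty$.** Draw $U$ uniformly at random. In parts (i) and (ii), the set oracle answers $c\ne0$ by $Uv-r_vc/\|c\|$, where $v$ is the first generator minimizing

$$\langle c,Uv\rangle-r_v\|c\|. \tag{A.5}$$

This solves (1.1) on $\mathcal X'$. The oracle answers $c=0$ by the origin.

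Fix $\tau>0$, independent of $n$, with $24\sqrt hR'\tau<\delta$ and $2R'\tau<\gamma$. Call a vector $w$ *blind* if its hidden coordinates have joint norm at most $\tau\|w\|$.

Consider the *restricted run*, in which each call is answered after deleting the pieces and generators that are not allowed in the current state. The run is stopped if it tries to exceed the budget. Its answers depend only on the queries and on columns known after the call. Hence the current state and the next query are functions of the algorithm's random seed and the known columns.

Given these, each hidden column is uniform on the unit sphere of a subspace of dimension at least $n-d$. The hidden coordinates of the next vector $w$ thus have expected squared norm at most $d\|w\|^2/(n-d)$. By Markov's inequality, all queries and the output are blind, except with probability at most

$$\frac{(N+M+1)d}{(n-d)\tau^2}.$$

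Choose $n$ so that this is below $1/2$.

The restricted and true oracles agree on blind queries, in each of three cases.

- *A sub-gradient query with $\|w\|>4R'$.* Both oracles use the norm entry of $F$.
- *A sub-gradient query with $\|w\|\le4R'$.* Zeroing the hidden coordinates changes each piece by at most $12\sqrt hR'\tau<\delta/2$. By Lemma A.2, no deleted piece is maximal.
- *A linear optimization query $c\neq0$ in part (i) or (ii).* For a deleted generator $v$, the vector $v-\Psi v$ is supported on hidden coordinates and has norm at most $2R'$. So $|\langle c,U(v-\Psi v)\rangle|<\gamma\|c\|$. By Lemma A.3, $\Psi v$ is an average of allowed generators with radii at least $r_v+\gamma$. One of them is strictly better than $v$ in (A.5).

So with probability above $1/2$, the true run equals the restricted run and has a blind output $w$. Suppose $w\in\mathcal X'$. In parts (i) and (iii), Lemma A.1(d) gives

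$$F(w)-F(Ub)\ge\tfrac14-\sqrt hR'\tau\ge\tfrac15.$$

In part (ii), $w$ is within $r_0\le1/(192L)$ of $U\mathcal P$, so Lemma A.1(b) and (e) give

$$\sqrt L\,(F(w)-F(Ub))\ge\tfrac34-R'\tau-(3\sqrt L+1)r_0\ge\tfrac15.$$

Thus (A.3) holds. Averaging over $U$, there is a fixed $U$ on which the algorithm fails with probability above $1/2$. ∎

## Appendix B. Proof of Lemma 4.1

Let $\phi(x)=\frac12\|x-w\|^2$. A *round* with center $o$ and radius $r$ runs the Frank–Wolfe steps

$$x_0=o,\qquad p_j=\mathrm{LO}(o,r,x_j-w),\qquad x_{j+1}=x_j+\tfrac2{j+2}(p_j-x_j).$$

Let $\phi_r$ be the minimum of $\phi$ on $\mathcal X\cap\mathcal B(o,r)$, and let $\Delta_j=\phi(x_j)-\phi_r$. All points of the round lie in $\mathcal X\cap\mathcal B(o,\rho r)$, whose diameter is at most $\Gamma=2\min\{\rho r,R\}$. By (2.2) and convexity, $\langle x_j-w,p_j-x_j\rangle\le-\Delta_j$. Therefore

$$\Delta_{j+1}\le\frac j{j+2}\Delta_j+\frac{2\Gamma^2}{(j+2)^2}.$$

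Multiplying by $(j+1)(j+2)$ and summing gives $\Delta_j\le2\Gamma^2/(j+1)$ for $j\ge1$. One round with $r=2R$ proves the first claim.

For the second claim, give each round $\lceil256\rho^2\rceil$ steps. Its result $x$ then satisfies $\phi(x)\le\phi_r+r^2/32$. By (2.1),

$$\|o-u\|\le r\quad\Longrightarrow\quad\phi(x)\le\phi(u)+r^2/32\ \text{ and }\ \|x-u\|\le r/4. \tag{B.1}$$

Run rounds with center $o$ and radii $s,2s,4s,\dots$, until the result satisfies $\|x-o\|\le r/2$. By (B.1), this happens at the latest when $r\ge4\|o-u\|$.

At that moment $\|x-u\|\le r/2$. Otherwise, let $x'$ be the point of the segment $[x,u]$ at distance $r/2$ from $x$. It lies in $\mathcal X\cap\mathcal B(o,r)$ and minimizes $\phi$ on $[x,x']$. Then (2.1) gives $\phi(x)\ge\phi_r+r^2/8$, a contradiction.

Hence $\|o-u\|\le r$, and (B.1) applies to this round. While $r>4s$, replace $(o,r)$ by $(x,r/4)$ and run another round. The premise of (B.1) is preserved, so the last result satisfies $\phi(x)\le\phi(u)+s^2/2$. In terms of the original center, the number of rounds is $O(\log(2+\|o-u\|/s))$. ∎

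## Appendix C. Proof of Theorem 4.2

In both algorithms, write $u_t=\pi_{\mathcal X}(w_t)$, so that $\|x_t-u_t\|\le s$. We implement $\mathrm{Proj}$ by the second method of Lemma 4.1 if $\rho^2\le R^2/s^2=TR^2/D^2$, and by the first method otherwise.

**Part (i).** Let $g_t=g(x_t)$. The point $u_t$ minimizes

$$\psi_t(x)=\frac1{2\beta}\|x-x_0\|^2+\sum_{l<t}\langle g_l,x\rangle$$

over $\mathcal X$. By (2.1),

$$\psi_{t+1}(u_{t+1})\ge\psi_t(u_t)+\frac{\|u_{t+1}-u_t\|^2}{2\beta}+\langle g_t,u_{t+1}\rangle\ge\psi_t(u_t)+\langle g_t,u_t\rangle-\frac{\beta G^2}2.$$

Sum over $t$, and use $\psi_0(u_0)=0$ and $\psi_T(u_T)\le\psi_T(x^*)$. Replacing each $u_t$ by $x_t$ costs at most $Gs$, so

$$\sum_{t<T}\langle g_t,x_t-x^*\rangle\le\frac{D^2}{2\beta}+\frac{T\beta G^2}2+TGs=2GD\sqrt T.$$

Convexity gives the error bound. Since projection is non-expansive, $\|x_t-u_{t+1}\|\le s+\beta G=2s$. Lemma 4.1 now gives the number of calls.

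**Part (ii).** We bound the three updates in turn. All sums run over $1\le t\le T$.

*The $y$ update.* An inner step moves from $z$ to the minimizer $z^+$ over $\mathcal B$ of

$$\langle g(z)-\lambda_t,\cdot\rangle+\tfrac\eta2\|\cdot-y_{t-1}\|^2+\tfrac\alpha2\|\cdot-z\|^2.$$

The bound $H$ on $\mathcal B$ gives

$$f(z^+)-f(x^*)\le\langle g(z),z^+-x^*\rangle+2H\|z^+-z\|.$$

Combine this with (2.1) at $x^*$ and with $2H\|z^+-z\|\le\frac\alpha2\|z^+-z\|^2+2H^2/\alpha$:

$$\begin{aligned}&f(z^+)-f(x^*)-\langle\lambda_t,z^+-x^*\rangle+\tfrac\eta2\|z^+-y_{t-1}\|^2+\tfrac\eta2\|z^+-x^*\|^2\\&\qquad\le\tfrac\eta2\|y_{t-1}-x^*\|^2+\tfrac\alpha2\big(\|z-x^*\|^2-\|z^+-x^*\|^2\big)+\frac{2H^2}\alpha.\end{aligned}$$

The left side is convex in $z^+$. Average over the $J$ inner steps, apply Jensen's inequality, and sum over $t$:

$$\sum\big[f(y_t)-f(x^*)-\langle\lambda_t,y_t-x^*\rangle\big]+\frac\eta2\sum\|y_t-y_{t-1}\|^2\le\frac{\eta D^2}2+\frac{\alpha D^2}{2J}+\frac{2TH^2}\alpha\le3GD. \tag{C.1}$$

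*The $x$ update.* Now let

$$\psi_t(x)=\tfrac\eta2\|x-x_0\|^2+\sum_{l\le t}\langle\lambda_l,x\rangle.$$

This equals $\frac\eta2\|x-w_t\|^2$ up to a constant, so $\psi_t(x_t)\le\psi_t(u_t)+\eta s^2/2$. By (2.1),

$$\psi_{t-1}(x_t)-\psi_{t-1}(u_{t-1})\ge\tfrac\eta2\|x_t-u_{t-1}\|^2\ge\tfrac\eta4\|x_t-x_{t-1}\|^2-\tfrac\eta2s^2.$$

Use both bounds in $\langle\lambda_t,x_t\rangle=\psi_t(x_t)-\psi_{t-1}(x_t)$. Summing and using $\psi_T(u_T)\le\psi_T(x^*)$ gives

$$\sum\langle\lambda_t,x_t-x^*\rangle+\frac\eta4\sum\|x_t-x_{t-1}\|^2\le\frac{\eta D^2}2+T\eta s^2=3GD. \tag{C.2}$$

*The multiplier.* Put $d_t=x_t-y_t$. Then

$$2\langle Q_{t-1}+d_{t-1},d_t\rangle=\|Q_t\|^2-\|Q_{t-1}\|^2-\|d_t-d_{t-1}\|^2+\|d_{t-1}\|^2.$$

Summing gives

$$\sum\langle\lambda_t,d_t\rangle\ge\frac\eta{16}\|Q_T\|^2-\frac\eta8\sum\big(\|x_t-x_{t-1}\|^2+\|y_t-y_{t-1}\|^2\big). \tag{C.3}$$

*Combining the bounds.* Let $\bar y=\frac1T\sum y_t$. Add (C.1) and (C.2), then apply (C.3) and Jensen's inequality:

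$$T\big(f(\bar y)-f(x^*)\big)+\frac\eta{16}\|Q_T\|^2+\frac\eta8\sum\|x_t-x_{t-1}\|^2\le6GD.$$

Since $\bar x\in\mathcal X$, a sub-gradient at $\bar x$ has norm at most $G$. Also $Q_T=T(\bar x-\bar y)$. Hence

$$T\big(f(\bar x)-f(\bar y)\big)\le G\|Q_T\|\le\frac\eta{16}\|Q_T\|^2+2GD.$$

Adding the last two displays gives

$$T\big(f(\bar x)-f(x^*)\big)+\frac\eta8\sum\|x_t-x_{t-1}\|^2\le8GD.$$

Both terms on the left are nonnegative. This proves the error bound, and it also gives $\sum\|x_t-x_{t-1}\|^2\le32Ts^2$.

Since $\|x_{t-1}-u_t\|\le\|x_t-x_{t-1}\|+s$, it follows that $\sum\log(2+\|x_{t-1}-u_t\|/s)=O(T)$. Lemma 4.1 then gives the number of linear optimization calls. The number of sub-gradient calls is $JT\le2T^2H^2/G^2$.

**Part (iii).** To reach a target error $e\le GD$, take $T=\lceil4G^2D^2/e^2\rceil$ in Algorithm 4.1 and $T=\lceil8GD/e\rceil$ in Algorithm 4.2. Up to constants, the two runs cost

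$$\Big(\frac{G^2D^2}{e^2},\ \frac{G^2D^2}{e^2}\min\Big\{\rho^2,\frac{G^2R^2}{e^2}\Big\}\Big)\quad\text{and}\quad\Big(\frac{H^2D^2}{e^2},\ \min\Big\{\frac{\rho^2GD}e,\frac{G^2R^2}{e^2}\Big\}\Big). \tag{C.4}$$

If $\mu R^2\le\epsilon$, then $m=K$. A single run with $x_0=0$, $D=R$ and $e=\epsilon$ proves the claim.

Otherwise, let $l$ be the largest integer with $2^l\epsilon\le\mu R^2$. For $i=l,l-1,\dots,0$, run the algorithm from the previous output with

$$e_i=2^i\epsilon,\qquad D_i=2\sqrt{e_i/\mu}.$$

The first run starts at the origin, which is valid because $R\le D_l\le2R$. By (2.1), the output of run $i$ is within $\sqrt{2e_i/\mu}$ of $x^*$, and this equals $D_{i-1}$ for $i\ge1$. Also $e_i\le GD_i$, because $e_i\le\mu R^2\le G^2/(4\mu)$.

Finally, $G^2D_i^2/e_i^2=4\cdot2^{-i}m$ and $G^2R^2/e_i^2=4^{-i}K$. The costs (C.4) are therefore bounded by geometric series. Their sums are within constant multiples of $(N_{\rm in},M_{\rm in})$ and $(N_{\rm out},M_{\rm out})$, respectively. ∎
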